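# Exact Second-Order Calculus without Reducibility and Its Applications to Full Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality-type chain rules for the second-order subdifferential have so far required a surjective inner Jacobian or a special outer function, typically a polyhedral or smoothly reducible one. We show that no such structure is needed in tame optimization. Every lower semicontinuous semialgebraic, or more generally definable, function with a closed subdifferential graph admits a finite stratification such that transversality of the inner mapping to the active stratum makes the chain rule exact. Convexity is not assumed. The same condition gives exact rules for the regular coderivative, the graphical derivative and the strict graphical derivative of the subdifferential, and for the second subderivative. The proof rests on a symplectic orthogonality property of subdifferential graphs. It follows that, for almost every shift of the data, the second-order sum and chain rules are equalities at all points. For nondegenerate problems with any definable convex outer function, we prove that tilt stability and full stability coincide and admit a pointwise second-order characterization.

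**Keywords:** variational analysis · second-order subdifferentials · exact chain rules · nondegeneracy · o-minimal structures · full stability

**Mathematics Subject Classification:** 49J52 · 49J53 · 90C31 · 14P10

## 1 Introduction

Second-order subdifferentials in the sense of Mordukhovich [1] characterize tilt and full stability of local minimizers [2, 3]. To apply these characterizations to a concrete model, one has to differentiate a composition $\psi=\theta\circ\Phi$ of a nonsmooth function $\theta$ and a $\mathcal C^2$ mapping $\Phi$. The expected formula is
$$
\partial^2\psi(\bar x,\bar q)(u)=\nabla^2\langle\bar v,\Phi\rangle(\bar x)u+\nabla\Phi(\bar x)^*\,\partial^2\theta(\bar z,\bar v)\big(\nabla\Phi(\bar x)u\big),\tag{1.1}
$$
where $\bar z=\Phi(\bar x)$ and $\bar q=\nabla\Phi(\bar x)^*\bar v$. The inclusion "$\subset$" yields sufficient conditions for stability. Necessary conditions call for *equality*.

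Equality holds when $\nabla\Phi(\bar x)$ is surjective [4]. For convex $\theta$, Mordukhovich and Rockafellar [5] proved the inclusion under the *second-order qualification condition* (SOQC)
$$
\partial^2\theta(\bar z,\bar v)(0)\cap\ker\nabla\Phi(\bar x)^*=\{0\}.
$$
They obtained equality for convex piecewise linear (CPWL) functions and, under further assumptions, for a class of piecewise linear-quadratic ones. Mordukhovich, Nam and Nhi [6] obtained equality under *reducibility* and *nondegeneracy*, notions modeled on [7]. In their setting $\theta=\vartheta\circ h$ with a smooth submersion $h$, and $h\circ\Phi$ has a surjective Jacobian. Our starting point is the paper of Mordukhovich and Sarabi [8], who showed that the two approaches coincide for CPWL functions. Such functions are reducible by a linear mapping, and SOQC is precisely nondegeneracy.

Much less is available beyond reducible functions. Exact rules for second subderivatives and graphical derivatives are known under convexity and parabolic regularity [9, 10], and a strict second-order calculus has been developed for decomposable functions [11]. Benko and Rockafellar [12] and Gfrerer and Outrata [13] point to the lack of exact rules as an obstacle to using coderivatives and strict graphical derivatives. In [13], a chain rule is imposed as a hypothesis in order to pass from tilt stability to primal-dual stability.

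The main result of this paper is that *reducibility can be removed*. Let $\theta$ be definable in an o-minimal structure, with a closed subdifferential graph. We construct a partition of its space into finitely many smooth manifolds, depending only on $\theta$, such that (1.1) holds whenever $\Phi$ is transversal at $\bar x$ to the manifold containing $\bar z$. Exact rules for four other second-order constructions hold under the same condition. The function $\theta$ need not be convex, prox-regular or continuous, and $\Phi$ need not be definable.

The result cannot be obtained by finding a hidden change of variables, since even convex semialgebraic functions can have continuous moduli along their singular sets. We prove instead that every limiting chord of $\operatorname{gph}\partial\theta$ is *symplectically orthogonal* to the stratum at which it is based. As a consequence, the generalized Hessians of $\theta$ are reducible by a linear mapping even when $\theta$ itself is not.

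By Sard's theorem, the new nondegeneracy condition holds at all points for almost every shift of $\Phi$. This differs from the generic theory of Drusvyatskiy, Ioffe and Lewis [14], which extends [15]. There the tilt of the objective is generic as well, which enforces strict complementarity. Our conclusions hold for every objective and every subgradient, including those at which the subdifferential graph is singular. We do not claim that our stratification is the coarsest possible, and we give no closed formula for it.

Section 2 collects definitions and facts from tame geometry. Section 3 computes tangent and normal cones to transversal inverse images. Section 4 proves symplectic orthogonality and second-order reducibility, and Section 5 contains the chain rules. Section 6 gives applications to generic calculus and full stability. Section 7 provides examples on the role of the assumptions.

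## 2 Basic Definitions and Tame Geometry

For a set $\Omega\subset\mathbb R^N$, not necessarily closed, the *tangent* and *paratingent* cones at $p\in\Omega$ are
$$
\begin{aligned}
T(p;\Omega)&:=\{h:\ \exists\, s_k\downarrow0,\ h_k\to h\ \text{ with }\ p+s_kh_k\in\Omega\},\\
P(p;\Omega)&:=\{h:\ \exists\, s_k\downarrow0,\ h_k\to h,\ p_k\to p\ \text{ with }\ p_k,\ p_k+s_kh_k\in\Omega\}.
\end{aligned}
$$
The *regular normal cone* $\widehat N(p;\Omega)$ is the polar of $T(p;\Omega)$. The *limiting normal cone* $N(p;\Omega)$ consists of the limits of vectors $\nu_k\in\widehat N(p_k;\Omega)$ with $p_k\to p$ in $\Omega$; see [16].

For a set-valued mapping $F$ and $p\in\operatorname{gph}F$, the *graphical derivative* $DF(p)$ and the *strict graphical derivative* $D_*F(p)$ have the graphs $T(p;\operatorname{gph}F)$ and $P(p;\operatorname{gph}F)$, respectively. The *coderivative* is
$$
D^*F(p)(u):=\{\zeta:\ (\zeta,-u)\in N(p;\operatorname{gph}F)\},
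$$
and the *regular coderivative* $\widehat D^*F(p)$ is defined in the same way with $\widehat N$.

The *subdifferential* of $\theta\colon\mathbb R^m\to(-\infty,\infty]$ at $z\in\operatorname{dom}\theta$ is
$$
\partial\theta(z):=\{v:\ (v,-1)\in N((z,\theta(z));\operatorname{epi}\theta)\}.
$$
For $v\in\partial\theta(z)$, the *second-order subdifferential* and the *second subderivative* are
$$
\partial^2\theta(z,v):=D^*\partial\theta(z,v),\qquad
\mathrm d^2\theta(z,v)(h):=\liminf_{s\downarrow0,\ h'\to h}\frac{\theta(z+sh')-\theta(z)-s\langle v,h'\rangle}{s^2/2}.
$$
For a function $\psi(x,w)$, the symbol $\partial_x\psi(x,w)$ denotes the subdifferential of $\psi(\cdot,w)$ at $x$.

We fix an o-minimal structure on the real field and call its members *definable*. The reader may think of semialgebraic sets. All the constructions above preserve definability. We use the following standard facts [17, 18, 19].

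- *Monotonicity.* A definable function on $(0,1)$ is continuous and monotone near $0$. Hence it has a limit at $0$, possibly infinite, and a bounded definable curve has finite length near $0$.
- *Choice.* A definable set-valued mapping with nonempty values has a definable selection.
- *Cell decomposition.* A definable set splits into finitely many $\mathcal C^2$ cells on which a given definable mapping is $\mathcal C^2$. Moreover, $\dim(\operatorname{cl}X\setminus X)<\dim X$ for every definable $X\ne\emptyset$.
- *Sard's theorem.* The critical values of a definable $\mathcal C^1$ mapping between manifolds form a set of lower dimension than the target.
- *Stratification.* For each finite $\kappa\ge2$, the space $\mathbb R^N$ has a finite Whitney stratification into definable $\mathcal C^\kappa$ manifolds such that each of finitely many given definable sets is a union of strata.

The word *stratification* always has this last meaning. For a stratification $\mathcal S$, we write $\mathbb T_{\mathcal S}(p)$, or just $\mathbb T(p)$, for the tangent space at $p$ to the stratum containing $p$. Whitney's conditions are used only through the implication
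$$
p_k\to p,\quad \tau\in\mathbb T(p)\quad\Longrightarrow\quad\exists\,\tau_k\in\mathbb T(p_k)\ \text{ with }\ \tau_k\to\tau.\tag{2.1}
$$
Approximating the preimages of a basis by means of (2.1) gives the following property.

**(U)** Let $p_k\to p$, and let $\Lambda_k\to\Lambda$ be linear mappings from $\mathbb R^j\times\mathbb R^N$ to $\mathbb R^l$. If $\Lambda$ maps $\mathbb R^j\times\mathbb T(p)$ onto $\mathbb R^l$, then for large $k$ the restrictions of $\Lambda_k$ to $\mathbb R^j\times\mathbb T(p_k)$ have uniformly bounded right inverses.

In particular, transversality to a stratification is an open condition.

**Standing assumptions.** The function $\theta$ is proper, lower semicontinuous and definable, and
$$
G:=\operatorname{gph}\partial\theta\ \text{ is closed relative to }\ \operatorname{dom}\theta\times\mathbb R^m.\tag{2.2}
$$
Property (2.2) is automatic if $\theta$ is convex or continuous relative to its domain. It thus covers all locally Lipschitz functions and the indicators of all closed sets. It is also preserved by separable sums.

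## 3 Wings, Transversality and Exact Inverse Images

Chain rules fail to be exact because a limit that exists in the ambient space may be unreachable within the image of the inner mapping. The remedy is to extend each approximating curve to a family of curves along a stratum, which a transversal mapping cannot miss. This idea goes back to Whitney's wing lemma [20]. The next two lemmas are variants of its o-minimal form; cf. [19].

Let $U$ be a definable $\mathcal C^2$ manifold. A *wing over* $U$ is a definable mapping $W\colon U\times[0,\varepsilon)\to\mathbb R^l$ that is $\mathcal C^2$ on $U\times(0,\varepsilon)$ and on $U\times\{0\}$, and such that $W(p,s)$ and its derivative in $p$ are continuous on $U\times[0,\varepsilon)$.

**Lemma 3.1 (generic wings).** *Let $f\colon U\times[0,1)\to\mathbb R^l$ be definable, with $f(p,s)\to f(p,0)$ as $s\downarrow0$ for each $p$. Then every point of $U$ outside a definable set of lower dimension has a neighborhood over which $f$, restricted to small $s$, is a wing.*

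*Proof.* By cell decomposition, we may assume that $U$ is open in $\mathbb R^j$ and that $l=1$. The set $Z$ of points of $U\times(0,1)$ near which $f$ is not $\mathcal C^2$ has dimension at most $j$. Hence $\{p:(p,0)\in\operatorname{cl}Z\}$ has dimension less than $j$. Remove this set from $U$, together with the points near which $f(\cdot,0)$ is not $\mathcal C^2$.

Let $\phi$ be $f$ or one of the derivatives $\partial f/\partial p_i$. Let $C(p)$ be the set of cluster values of $\phi/(1+|\phi|)$ as $(p',s)\to(p,0)$ with $s>0$. This is a decreasing intersection of nonempty compact intervals, and so it is an interval. The definable set $\{(p,0,c):c\in C(p)\}$ lies in the frontier of a graph of dimension $j+1$, so it has dimension at most $j$. Therefore $C(p)$ is a singleton outside a set of dimension less than $j$, whose closure we also remove.

Now $\phi$ has a limit in $[-\infty,\infty]$ at each remaining point $(p,0)$. For $\phi=f$, this limit is $f(p,0)$. For $\phi=\partial f/\partial p_i$, take $t_k\downarrow0$ and then $s_k\downarrow0$ so fast that
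$$
\frac{f(p+t_ke_i,s_k)-f(p,s_k)}{t_k}\to\frac{\partial f}{\partial p_i}(p,0).
$$
By the mean value theorem, the limit of $\phi$ equals the right-hand side. $\square$

**Lemma 3.2 (wings with prescribed endpoints).** *Let $\Gamma\subset\mathbb R^N\times\mathbb R^l$ be definable. Let $X\colon\Gamma\times(0,1)\rightrightarrows\mathbb R^l$ be definable with nonempty values, and suppose that*
$$
\liminf_{s\downarrow0}\operatorname{dist}\big(\xi,X(p,\xi,s)\big)=0\quad\text{for all }(p,\xi)\in\Gamma.
$$
*Then $\mathbb R^N$ has a stratification with the following property, which is inherited by refinements. For every $(\bar p,\bar\xi)\in\Gamma$ there is a wing $W$ over a neighborhood of $\bar p$ in its stratum such that*
$$
W(\bar p,0)=\bar\xi,\qquad(p,W(p,0))\in\Gamma,\qquad W(p,s)\in X\big(p,W(p,0),s\big)\ \text{ for }s>0.
$$

*Proof.* By monotonicity, the lower limit is a limit. Choose definably $f(p,\xi,s)\in X(p,\xi,s)$ at distance less than $\operatorname{dist}(\xi,X(p,\xi,s))+s$ from $\xi$, and put $f(p,\xi,0):=\xi$. Cell decomposition, Lemma 3.1 and induction on dimension split $\Gamma$ into finitely many definable $\mathcal C^2$ manifolds $\Gamma_i$, over each of which $f$ is locally a wing.

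Let $\Sigma\subset\mathbb R^N$ be a $\mathcal C^2$ cell. Decompose each set $\Gamma_i\cap(\Sigma\times\mathbb R^l)$ into $\mathcal C^2$ cells and project them to $\Sigma$. Remove from $\Sigma$ the closure of all critical values of these projections, which has lower dimension. Over the rest of $\Sigma$ the projections are submersions. Thus through every point of $\Gamma_i$ above this part of $\Sigma$ there passes a definable $\mathcal C^2$ local section $p\mapsto(p,\xi(p))\in\Gamma_i$. The mapping $W(p,s):=f(p,\xi(p),s)$ is then the required wing.

Start with $\Sigma=\mathbb R^N$, decompose the removed set into cells, and repeat. The process ends because the dimension drops. Wings restrict to submanifolds, so every stratification refining the resulting partition has the stated property. $\square$

**Lemma 3.3 (transversal mappings meet wings).** *Let $g$ be a wing over a manifold $U\subset\mathbb R^N$ with $g(p,0)=p$. Let $F$ be a $\mathcal C^1$ mapping transversal to $U$ at $\bar y$, where $F(\bar y)=\bar p\in U$. Suppose that $y_s\to\bar y$ and that $p_s\to\bar p$ in $U$ as $s\downarrow0$. Then for small $s$ there are $y_s'$ and $p_s'\in U$ with*
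$$
F(y_s')=g(p_s',s),\qquad\|y_s'-y_s\|+\|p_s'-p_s\|=O\big(\|F(y_s)-g(p_s,s)\|\big).
$$

*Proof.* Work in a chart of $U$ and put $\Delta_s(y,p):=F(y)-g(p,s)$. The operator $\Lambda:=\nabla\Delta_0(\bar y,\bar p)$ has a right inverse $R$. For small $s$, we have $\|\nabla\Delta_s-\Lambda\|\le1/(2\|R\|)$ on a fixed ball around $(\bar y,\bar p)$. Within this ball, each step $a\mapsto a-R\Delta_s(a)$ at least halves $\|\Delta_s(a)\|$. The iteration started at $(y_s,p_s)$ therefore converges to a zero of $\Delta_s$ within distance $2\|R\|\,\|\Delta_s(y_s,p_s)\|$ of its starting point. $\square$

**Definition 3.4 (stratifications adapted to sets).** A stratification of $\mathbb R^N$ is *adapted* to a definable set $\Omega$ if $\Omega$ is a union of strata and, for each $\bar p\in\Omega$, the following wings exist over a neighborhood of $\bar p$ in its stratum. The inclusions are required for $s>0$.

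- **(W1)** For each $\bar h\in T(\bar p;\Omega)$, a wing $h$ with $h(\bar p,0)=\bar h$ and $p+sh(p,s)\in\Omega$.
- **(W2)** For each $\bar h\in P(\bar p;\Omega)$, wings $g,h$ with $g(p,0)=p$, $h(\bar p,0)=\bar h$, $g\in\Omega$ and $g+sh\in\Omega$.
- **(W3)** For each $\bar\nu\in N(\bar p;\Omega)$, wings $g,\nu$ with $g(p,0)=p$, $\nu(\bar p,0)=\bar\nu$, $g\in\Omega$ and $\nu\in\widehat N(g;\Omega)$.

Every definable set has an adapted stratification. Indeed, apply Lemma 3.2 with the following fibers of $\Gamma$ over $p\in\Omega$ and values of $X$, and then take a common refinement compatible with $\Omega$:

- for (W1), the sets $T(p;\Omega)$ and $(\Omega-p)/s$;
- for (W2), the sets $\{p\}\times P(p;\Omega)$ and $\{(g,h):g\in\Omega,\ g+sh\in\Omega\}$;
- for (W3), the sets $\{p\}\times N(p;\Omega)$ and $\{(g,\nu):g\in\Omega,\ \nu\in\widehat N(g;\Omega)\}$.

**Theorem 3.5 (exact inverse image rules).** *Fix a stratification adapted to $\Omega$ and a point $\bar p\in\Omega$.*

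**(i)** *The cones $T(\bar p;\Omega)$ and $P(\bar p;\Omega)$ are invariant under translation by $\mathbb T(\bar p)$, and $N(\bar p;\Omega)\subset\mathbb T(\bar p)^\perp$.*

**(ii)** *Let $F$ be $\mathcal C^1$ near $\bar y\in\mathbb R^j$, with $F(\bar y)=\bar p$ and $\nabla F(\bar y)\mathbb R^j+\mathbb T(\bar p)=\mathbb R^N$. Then $Y:=F^{-1}(\Omega)$ satisfies*
$$
\begin{aligned}
T(\bar y;Y)&=\nabla F(\bar y)^{-1}T(\bar p;\Omega),&\qquad P(\bar y;Y)&=\nabla F(\bar y)^{-1}P(\bar p;\Omega),\\
\widehat N(\bar y;Y)&=\nabla F(\bar y)^*\widehat N(\bar p;\Omega),&N(\bar y;Y)&=\nabla F(\bar y)^*N(\bar p;\Omega).
\end{aligned}
$$

*Proof.* To verify (i), take $\tau\in\mathbb T(\bar p)$ and a curve $p_s=\bar p+s\tau+o(s)$ in the stratum. In (W1), the points
$$
p_s+sh(p_s,s)=\bar p+s(\tau+\bar h)+o(s)
$$
lie in $\Omega$. In (W2), the points $g(\bar p,s)$ and $g(p_s,s)+sh(p_s,s)$ lie in $\Omega$ and differ by $s(\tau+\bar h)+o(s)$, since the derivative of $g$ in $p$ is continuous up to $s=0$. This proves the invariance. Regular normals at any $p\in\Omega$ are orthogonal to the subspace $\mathbb T(p)\subset T(p;\Omega)$. By (2.1), the same holds for limiting normals.

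In (ii), the inclusions "$\subset$" for $T$ and $P$ follow from the strict differentiability of $F$. Conversely, let $\bar h:=\nabla F(\bar y)\xi\in T(\bar p;\Omega)$. Apply Lemma 3.3 to the wing $p+sh(p,s)$ from (W1), starting at $(\bar y+s\xi,\bar p)$. The residual is $o(s)$, so $Y$ contains points $\bar y+s\xi+o(s)$. Hence $\xi\in T(\bar y;Y)$.

Next let $\bar h:=\nabla F(\bar y)\xi\in P(\bar p;\Omega)$, and take $g,h$ from (W2). Lemma 3.3 gives $(y_s,p_s)\to(\bar y,\bar p)$ with $F(y_s)=g(p_s,s)$, so $y_s\in Y$. Apply it again to $g+sh$, starting at $(y_s+s\xi,p_s)$. The residual is $o(s)$, so $Y$ contains points $y_s+s\xi+o(s)$. Hence $\xi\in P(\bar y;Y)$.

For regular normals, "$\supset$" follows by polarity. Let $\eta\in\widehat N(\bar y;Y)$. This vector annihilates the subspace $\nabla F(\bar y)^{-1}\mathbb T(\bar p)\subset T(\bar y;Y)$. By transversality, the relation
$$
\langle\nu,\nabla F(\bar y)\xi+\tau\rangle=\langle\eta,\xi\rangle\qquad(\xi\in\mathbb R^j,\ \tau\in\mathbb T(\bar p))
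$$
defines a vector $\nu$, and $\nabla F(\bar y)^*\nu=\eta$. If $\nabla F(\bar y)\xi+\tau\in T(\bar p;\Omega)$, then (i) and the tangent formula give $\xi\in T(\bar y;Y)$, whence $\langle\eta,\xi\rangle\le0$. Thus $\nu\in\widehat N(\bar p;\Omega)$.

For limiting normals, take $\bar\nu\in N(\bar p;\Omega)$ and the wings from (W3). Lemma 3.3 gives $(y_s,p_s)\to(\bar y,\bar p)$ with $F(y_s)=g(p_s,s)$. The vectors $\nabla F(y_s)^*\nu(p_s,s)\in\widehat N(y_s;Y)$ converge to $\nabla F(\bar y)^*\bar\nu$, which proves "$\supset$".

Finally, let $\eta_k\in\widehat N(y_k;Y)$ with $(y_k,\eta_k)\to(\bar y,\eta)$. By (U), transversality holds at $y_k$ for large $k$. Therefore $\eta_k=\nabla F(y_k)^*\nu_k$ with $\nu_k\in\widehat N(F(y_k);\Omega)$. If $(\nu_k)$ were unbounded, normalization would produce a unit vector in $\mathbb T(\bar p)^\perp\cap\ker\nabla F(\bar y)^*=\{0\}$. A convergent subsequence of $(\nu_k)$ gives "$\subset$". $\square$

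## 4 Symplectic Orthogonality and Second-Order Reducibility

Theorem 3.5 is not yet a second-order chain rule. The subdifferential graph of a composition is obtained from $G$ by an inverse image *followed by a projection*, and projections can both create and destroy normals. To control them we use the symplectic form on $\mathbb R^m\times\mathbb R^m$,
$$
\omega(a,b):=\langle Ja,b\rangle,\qquad J(u,\eta):=(\eta,-u).
$$
In derivatives of mappings of two real variables $(r,s)$, the subscripts $r$ and $s$ denote partial differentiation. The first lemma expresses the familiar isotropy of conormal sets; cf. [21].

**Lemma 4.1 (isotropy of subdifferential graphs).** *Let $p=(z,v)$ be a definable $\mathcal C^2$ mapping from an open subset of $\mathbb R^2$ into $G$. Then $\omega(p_r,p_s)=0$. Equivalently, the differential form $\langle v,dz\rangle$ is closed.*

*Proof.* Take a stratification adapted to $\operatorname{epi}\theta$. On an open dense set, $(z,\theta\circ z)$ is $\mathcal C^2$ and locally takes values in a single stratum. By Theorem 3.5(i), the vector $(v,-1)$ is orthogonal to that stratum, so $\langle v,dz\rangle=d(\theta\circ z)$ there. Hence $\langle v_r,z_s\rangle=\langle v_s,z_r\rangle$ on a dense set, and by continuity everywhere. $\square$

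Isotropy concerns tangents to one smooth sheet of $G$. The next theorem concerns chords, whose ends may lie on different sheets and may be much closer to each other than to the reference point. It runs in the direction opposite to the involutivity of [21, Section 6.5], which requires vectors symplectically orthogonal to the paratingent cone to be tangent.

**Theorem 4.2 (symplectic orthogonality of chords and strata).** *Let $\mathcal G$ be a stratification adapted to $G$, and let $\bar p\in G$. Then*
$$
\omega(\tau,\bar h)=0\quad\text{for all }\tau\in\mathbb T_{\mathcal G}(\bar p)\text{ and }\bar h\in P(\bar p;G).\tag{4.1}
$$
*Consequently, $\widehat N(\bar p;G)$ and $N(\bar p;G)$ are invariant under translation by $J\mathbb T_{\mathcal G}(\bar p)$.*

*Proof.* Take $g,h$ from (W2) and a definable $\mathcal C^2$ curve $\sigma$ in the stratum with $\sigma(0)=\bar p$ and $\sigma'(0)=\tau$. Define the chord and its midpoint by
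$$
e(r,s):=s\,h(\sigma(r),s),\qquad c(r,s):=g(\sigma(r),s)+\tfrac12e(r,s).
$$
For $s>0$, both mappings $c\pm\frac12e$ take values in $G$. Subtracting the two identities provided by Lemma 4.1 gives $\omega(c_r,e_s)+\omega(e_r,c_s)=0$. This can be rewritten as
$$
\frac{\partial}{\partial s}\,\omega(c_r,e)=\frac{\partial}{\partial r}\,\omega(c_s,e).
$$
Fix a small $\rho>0$, integrate over $[0,\rho]\times[s_0,s]$, and let $s_0\downarrow0$. Since $c_r$ is bounded and $\|e(r,t)\|\le Ct$, we obtain
$$
\Big|\int_0^\rho\omega\big(c_r(r,s),e(r,s)\big)\,dr\Big|\le Cs\int_0^s\big(\|c_s(0,t)\|+\|c_s(\rho,t)\|\big)\,dt.
$$
The bounded definable curves $c(0,\cdot)$ and $c(\rho,\cdot)$ have finite length near $0$, so the right-hand side is $o(s)$. Divide by $s$ and let $s\downarrow0$. Since $c_r(r,s)\to\sigma'(r)$ uniformly in $r$, this gives
$$
\int_0^\rho\omega\big(\sigma'(r),h(\sigma(r),0)\big)\,dr=0.
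$$
Dividing by $\rho$ and letting $\rho\downarrow0$ proves (4.1).

Thus $J\mathbb T_{\mathcal G}(p)$ annihilates $T(p;G)$ at every $p\in G$, which gives the invariance of $\widehat N(p;G)$. The invariance of $N(\bar p;G)$ follows from (2.1). $\square$

We now pass to the space on which $\theta$ is defined. Fix stratifications $\mathcal E$ and $\mathcal G$ adapted to $\operatorname{epi}\theta$ and $G$, respectively.

**Definition 4.3 (stratifications adapted to functions).** A stratification $\mathcal M$ of $\mathbb R^m$ is *adapted* to $\theta$ if the following conditions hold for each $\bar z\in\operatorname{dom}\theta$. All mappings below are defined near $\bar z$ in its stratum $M$.

- **(M1)** The restriction $\theta|_M$ is finite and $\mathcal C^2$, and its graph lies in one stratum of $\mathcal E$. For each $\bar v\in\partial\theta(\bar z)$, there is a $\mathcal C^2$ mapping $v$ with $v(\bar z)=\bar v$ whose graph lies in one stratum of $\mathcal G$.
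- **(M2)** For each $\bar v\in\partial\theta(\bar z)$, each $\bar h$ and each real $\bar\beta\ge\mathrm d^2\theta(\bar z,\bar v)(\bar h)$, there are a $\mathcal C^2$ mapping $v$ and wings $h,\beta$ with $v(\bar z)=\bar v$, $h(\bar z,0)=\bar h$, $\beta(\bar z,0)=\bar\beta$ and
$$
\theta\big(z+sh(z,s)\big)\le\theta(z)+s\langle v(z),h(z,s)\rangle+\tfrac12s^2\beta(z,s).
$$
- **(M3)** If $(z_k,v_k)\in G$, $z_k\to\bar z$, $s_k\downarrow0$ and $s_kv_k\to\bar\eta$, then $\bar\eta\perp\mathbb T_{\mathcal M}(\bar z)$.

**Proposition 4.4 (existence of adapted stratifications).** *There is a stratification adapted to $\theta$, with strata of any prescribed finite order of smoothness.*

*Proof.* Each property is inherited by refinements, so we may arrange them separately.

For (M1), apply Lemma 3.2 with $X(p,\xi,s):=\{\xi\}$ to the sets $\Sigma\cap\operatorname{gph}\theta$ with $\Sigma\in\mathcal E$, and to the strata of $\mathcal G$.

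For (M2), apply it with
$$
\begin{aligned}
\Gamma&:=\{(z,v,h,\beta):\ v\in\partial\theta(z),\ \beta\ge\mathrm d^2\theta(z,v)(h)\},\\
X(z,v,h,\beta,s)&:=\{v\}\times\{(h',\beta'):\ \theta(z+sh')\le\theta(z)+s\langle v,h'\rangle+\tfrac12s^2\beta'\}.
\end{aligned}
$$
The values of $X$ contain $(v,0,0)$, and the lower limit condition follows from the definition of $\mathrm d^2\theta$.

For (M3), let the fiber of $\Gamma$ over $\bar z$ consist of the pairs $(\bar z,\bar\eta)$ occurring there, and let $X:=\{(g,\eta):(g,\eta/s)\in G\}$. Lemma 3.2 yields wings $g,\eta$ with $g(z,0)=z$, $\eta(\bar z,0)=\bar\eta$ and $(g,\eta/s)\in G$. Restrict them to a definable $\mathcal C^2$ curve $\sigma(r)$ in $M$ with $\sigma(0)=\bar z$. By Lemma 4.1, the form $s^{-1}\langle\eta,dg\rangle$ is closed. Integrating it around $[0,\rho]\times[s,s_1]$ and multiplying by $s$ gives
$$
\int_0^\rho\langle\eta,g_r\rangle(r,s)\,dr=\frac s{s_1}\int_0^\rho\langle\eta,g_r\rangle(r,s_1)\,dr-\int_s^{s_1}\frac st\Big[\langle\eta,g_s\rangle(\rho,t)-\langle\eta,g_s\rangle(0,t)\Big]dt.
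$$
The bracket is integrable on $(0,s_1)$, again by finiteness of length. By dominated convergence, the right-hand side tends to $0$ as $s\downarrow0$. Hence $\int_0^\rho\langle\eta(\sigma(r),0),\sigma'(r)\rangle\,dr=0$ for all small $\rho$, and so $\langle\bar\eta,\sigma'(0)\rangle=0$. $\square$

From now on $\mathcal M$ is adapted to $\theta$, and we put
$$
\mathbb S(z):=\mathbb T_{\mathcal M}(z)^\perp.
$$
This subspace takes over the role played in [8] by the subspace parallel to $\operatorname{aff}\partial\theta(z)$. Assertion (i) below is the projection formula of Bolte, Daniilidis, Lewis and Shiota [22]. Assertion (ii) is its second-order counterpart.

**Theorem 4.5 (linear reducibility of generalized Hessians).** *Let $(\bar z,\bar v)\in G$, and let $M$ be the stratum of $\mathcal M$ containing $\bar z$.*

**(i)** *The restriction of $\theta-\langle\bar v,\cdot\rangle$ to $M$ has zero derivative at $\bar z$. In particular, $\partial\theta(\bar z)\subset\bar v+\mathbb S(\bar z)$.*

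**(ii)** *There is a symmetric matrix $K$ such that each of the mappings $\mathcal D=D\partial\theta,\ D_*\partial\theta,\ \widehat D^*\partial\theta,\ \partial^2\theta$, taken at $(\bar z,\bar v)$, satisfies*
$$
\mathcal D(u)\subset Ku+\mathbb S(\bar z),\qquad\mathcal D(u+\tau)=\mathcal D(u)+K\tau\qquad\big(u\in\mathbb R^m,\ \tau\in\mathbb T_{\mathcal M}(\bar z)\big).\tag{4.2}
$$
*Thus $\mathcal D(u)=Ku+B^*\mathcal D_0(Bu)$ for some set-valued mapping $\mathcal D_0$, where the rows of $B$ form a basis of $\mathbb S(\bar z)$. In particular, $\mathcal D(0)\subset\mathbb S(\bar z)$.*

*Proof.* By (M1) and Theorem 3.5(i), the vector $(\bar v,-1)$ is orthogonal to the graph of $\theta|_M$ at $(\bar z,\theta(\bar z))$. This is (i).

For (ii), let $K_0\colon\mathbb T_{\mathcal M}(\bar z)\to\mathbb R^m$ be the derivative at $\bar z$ of the mapping $v$ in (M1). Then
$$
(\tau,K_0\tau)\in\mathbb T_{\mathcal G}(\bar z,\bar v)\subset P((\bar z,\bar v);G).
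$$
By (4.1), we have $\langle K_0\tau,\tau'\rangle=\langle K_0\tau',\tau\rangle$ for all $\tau,\tau'\in\mathbb T_{\mathcal M}(\bar z)$. If $\Pi$ is the orthogonal projection onto $\mathbb T_{\mathcal M}(\bar z)$, then $K:=K_0\Pi+(K_0\Pi)^*-\Pi K_0\Pi$ is a symmetric extension of $K_0$.

By Theorems 3.5(i) and 4.2, the cones $T$ and $P$ to $G$ at $(\bar z,\bar v)$ are invariant under adding $(\tau,K\tau)$ and are orthogonal to $(K\tau,-\tau)$. The cones $\widehat N$ and $N$ are invariant under adding $(K\tau,-\tau)$ and are orthogonal to $(\tau,K\tau)$. Both statements translate into (4.2). $\square$

## 5 Nondegeneracy and Exact Second-Order Chain Rules

Let $\Phi\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be $\mathcal C^2$ near $\bar y=(\bar x,\bar w)$, with $\bar z:=\Phi(\bar y)\in\operatorname{dom}\theta$. The nonparametric case is $d=0$. Put $\psi:=\theta\circ\Phi$ and $A:=\nabla_x\Phi(\bar y)$. Our *nondegeneracy condition* is

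**ND:** $\quad A\mathbb R^n+\mathbb T_{\mathcal M}(\bar z)=\mathbb R^m$, or equivalently, $\mathbb S(\bar z)\cap\ker A^*=\{0\}$.

It involves only the value and the Jacobian of $\Phi$ at one point. By Theorem 4.5, it implies SOQC. The following is the main result of the paper.

**Theorem 5.1 (exact second-order chain rules for tame outer functions).** *Let $\theta$ satisfy the standing assumptions, let $\mathcal M$ be adapted to $\theta$, and let ND hold. Fix $\bar q\in\partial_x\psi(\bar y)$.*

**(i)** *For all $y\in\operatorname{dom}\psi$ near $\bar y$, we have $\partial_x\psi(y)=\nabla_x\Phi(y)^*\partial\theta(\Phi(y))$. Each $q\in\partial_x\psi(y)$ corresponds to a unique multiplier $v\in\partial\theta(\Phi(y))$, which is a Lipschitz function of $(y,q)\in\operatorname{gph}\partial_x\psi$ near $(\bar y,\bar q)$.*

*Let $\bar v$ be the multiplier of $(\bar y,\bar q)$, and let $H$ be the $n\times(n+d)$ Jacobian of $y\mapsto\nabla_x\Phi(y)^*\bar v$ at $\bar y$.*

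**(ii)** *For all $u\in\mathbb R^n$,*
$$
(D^*\partial_x\psi)(\bar y,\bar q)(u)=H^*u+\nabla\Phi(\bar y)^*\,\partial^2\theta(\bar z,\bar v)(Au).\tag{5.1}
$$
*The same formula holds with regular coderivatives on both sides.*

**(iii)** *For all $\xi\in\mathbb R^{n+d}$,*
$$
(D_*\partial_x\psi)(\bar y,\bar q)(\xi)=H\xi+A^*\,D_*\partial\theta(\bar z,\bar v)\big(\nabla\Phi(\bar y)\xi\big).\tag{5.2}
$$
*The same formula holds with graphical derivatives on both sides.*

**(iv)** *For all $u\in\mathbb R^n$,*
$$
\mathrm d^2\psi(\cdot,\bar w)(\bar x,\bar q)(u)=\big\langle u,\nabla^2_{xx}\langle\bar v,\Phi\rangle(\bar y)u\big\rangle+\mathrm d^2\theta(\bar z,\bar v)(Au).\tag{5.3}
$$

*Proof.* By (U), the transversality in ND holds at all points of an open neighborhood $O$ of $\bar y$. We proceed in six steps.

*Step 1: the first-order rule.* Let $y=(x,w)\in O$ with $z:=\Phi(y)\in\operatorname{dom}\theta$. The epigraph of $\psi(\cdot,w)$ is the inverse image of $\operatorname{epi}\theta$ under $(x',\alpha)\mapsto(\Phi(x',w),\alpha)$. By (M1), the projection of $\mathbb T_{\mathcal E}(z,\theta(z))$ to $\mathbb R^m$ contains $\mathbb T_{\mathcal M}(z)$. Hence this mapping is transversal to the stratum of $\mathcal E$ through $(z,\theta(z))$, and Theorem 3.5 gives the formula in (i). By Theorem 4.5(i), two multipliers of the same $q$ differ by an element of $\mathbb S(z)\cap\ker\nabla_x\Phi(y)^*=\{0\}$.

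*Step 2: continuity of multipliers.* For $y\in O$, put
$$
F(y,v):=(\Phi(y),v),\qquad\Psi(y,v):=(y,\nabla_x\Phi(y)^*v).
$$
Let $Y:=F^{-1}(G)$ and $Z:=\operatorname{gph}\partial_x\psi\cap(O\times\mathbb R^n)$. By Step 1, the $\mathcal C^1$ mapping $\Psi$ restricts to a bijection from $Y$ onto $Z$.

Let $(y_k,q_k)\to(y,q)$ in $Z$, with multipliers $v_k$. If $(v_k)$ were unbounded, then (M3) would give a unit vector in $\mathbb S(\Phi(y))\cap\ker\nabla_x\Phi(y)^*$, which is impossible. By (2.2), every cluster point of $(v_k)$ is the unique multiplier of $(y,q)$. Thus $\Psi\colon Y\to Z$ is a homeomorphism.

*Step 3: tangents and chords.* By (M1) and ND, the mapping $F$ is transversal to $\mathcal G$ at every point of $Y$. Hence Theorem 3.5 computes all four cones to $Y$. At $(\bar y,\bar v)$ we have
$$
\nabla\Psi(\xi,\eta)=(\xi,\ H\xi+A^*\eta).
$$
Suppose that this vanishes for some $(\xi,\eta)\in P((\bar y,\bar v);Y)$. Then $\xi=0$, $A^*\eta=0$ and $\eta\in D_*\partial\theta(\bar z,\bar v)(0)$. By Theorem 4.5(ii) we have $\eta\in\mathbb S(\bar z)$, so $\eta=0$.

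It follows that $\|a-a'\|\le C\|\Psi(a)-\Psi(a')\|$ for some $C$ and all $a,a'\in Y$ near $(\bar y,\bar v)$. Otherwise, normalized chords would accumulate at a unit vector of $P((\bar y,\bar v);Y)\cap\ker\nabla\Psi$. Together with Step 2, this completes the proof of (i).

In particular, convergent difference quotients of $Z$ lift to bounded difference quotients of $Y$. Therefore
$$
T((\bar y,\bar q);Z)=\nabla\Psi\,T((\bar y,\bar v);Y),\qquad P((\bar y,\bar q);Z)=\nabla\Psi\,P((\bar y,\bar v);Y).\tag{5.4}
$$
Combining (5.4) with Theorem 3.5 proves (iii).

*Step 4: regular normals.* Taking polars in the first equality of (5.4) gives
$$
(y^*,-u)\in\widehat N((\bar y,\bar q);Z)\iff(y^*-H^*u,\,-Au)\in\widehat N((\bar y,\bar v);Y).\tag{5.5}
$$
The last cone equals $\nabla F(\bar y,\bar v)^*\widehat N((\bar z,\bar v);G)$, which proves (ii) for regular coderivatives. Since ND holds throughout $O$, the equivalence (5.5) is valid at every point of $Y$, with the corresponding matrices $A$ and $H$.

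*Step 5: limiting normals.* Pass to the limit in (5.5), using Step 2 and the formula for $N((\bar y,\bar v);Y)$ from Theorem 3.5. This gives "$\subset$" in (5.1).

For the opposite inclusion, let $\zeta\in\partial^2\theta(\bar z,\bar v)(Au)$. By Theorem 3.5, there are $(y_k,v_k)\to(\bar y,\bar v)$ in $Y$ and regular normals
$$
(b_k,-a_k)\in\widehat N((y_k,v_k);Y),\qquad b_k\to\nabla\Phi(\bar y)^*\zeta,\quad a_k\to Au.
$$
Let $A_k,H_k$ be the matrices at $(y_k,v_k)$, and put $p_k:=F(y_k,v_k)$. We cannot use (5.5) yet, because $a_k$ need not lie in the range of $A_k$. Theorem 4.2 allows us to correct this.

By ND and (M1), the linear mapping $(u',\tau',\tau'')\mapsto Au'-\tau'$ sends $\mathbb R^n\times\mathbb T_{\mathcal G}(\bar z,\bar v)$ onto $\mathbb R^m$. Since $a_k-A_ku\to0$, property (U) gives $u_k'\to0$ and $\tau_k=(\tau_k',\tau_k'')\in\mathbb T_{\mathcal G}(p_k)$ with $\tau_k\to0$ such that
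$$
A_ku_k'-\tau_k'=a_k-A_ku.
$$
By Theorems 3.5 and 4.2, the cone $\widehat N((y_k,v_k);Y)$ is invariant under adding
$$
\nabla F(y_k,v_k)^*J\tau_k=\big(\nabla\Phi(y_k)^*\tau_k'',\,-\tau_k'\big).
$$
With $u_k:=u+u_k'$, this cone therefore contains $(b_k+\nabla\Phi(y_k)^*\tau_k'',\,-A_ku_k)$. Now (5.5) yields
$$
\big(H_k^*u_k+b_k+\nabla\Phi(y_k)^*\tau_k'',\ -u_k\big)\in\widehat N(\Psi(y_k,v_k);Z).
$$
These vectors converge to $(H^*u+\nabla\Phi(\bar y)^*\zeta,-u)$, which proves (5.1).

*Step 6: second subderivatives.* Fix $w=\bar w$ and omit it. Put $\tilde\theta(z):=\theta(z)-\theta(\bar z)-\langle\bar v,z-\bar z\rangle$. As $s\downarrow0$ and $u'\to u$, Taylor's formula gives
$$
\psi(\bar x+su')-\psi(\bar x)-s\langle\bar q,u'\rangle=\tilde\theta\big(\Phi(\bar x+su')\big)+\tfrac12s^2\big\langle u,\nabla^2\langle\bar v,\Phi\rangle(\bar x)u\big\rangle+o(s^2).\tag{5.6}
$$
Since $(\Phi(\bar x+su')-\bar z)/s\to Au$, this proves "$\ge$" in (5.3).

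Take a real number $\bar\beta\ge\mathrm d^2\theta(\bar z,\bar v)(Au)$, and let $v,h,\beta$ be given by (M2) with $\bar h=Au$. Apply Lemma 3.3 to $\Phi$ and the wing $z+sh(z,s)$, starting at $(\bar x+su,\bar z)$. We obtain $u_s\to u$ and points $z_s=\bar z+o(s)$ in the stratum of $\bar z$ such that $\Phi(\bar x+su_s)=z_s+sh(z_s,s)$. Then
$$
\tilde\theta\big(\Phi(\bar x+su_s)\big)\le\tilde\theta(z_s)+s\langle v(z_s)-\bar v,h(z_s,s)\rangle+\tfrac12s^2\beta(z_s,s).
$$
By (M1) and Theorem 4.5(i), the first term on the right is $O(\|z_s-\bar z\|^2)=o(s^2)$. The second term is $o(s^2)$ as well. Thus the right-hand side equals $\frac12s^2\bar\beta+o(s^2)$, and (5.6) gives "$\le$" in (5.3). $\square$

A submersion is transversal to every stratum. So if $\theta=\vartheta\circ h$ is a reduction in which $\vartheta$ satisfies the standing assumptions, then Theorem 5.1 applied to $\vartheta$ recovers the rule of [6]. Through the linear reduction of [8], this includes the CPWL rule. For convex $\theta$, the injectivity in Step 3 also follows from SOQC by [13, Theorem 3.1]. Theorem 4.2 supplies it without convexity, and it also supplies the correction in Step 5.

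For convex functions, ND usually coincides with the explicit condition used in [8]. When $\partial\theta(z)\ne\emptyset$, let $S(z)$ be the subspace parallel to $\operatorname{aff}\partial\theta(z)$.

**Corollary 5.2 (equivalence of SOQC and nondegeneracy for tame convex functions).** *Let $\theta$ be convex. For each $j$, the set $\{z:\dim S(z)=j\}$ has dimension at most $m-j$. At all its points $\bar z$ outside a definable set of dimension less than $m-j$, we have*
$$
\partial^2\theta(\bar z,v)(0)=S(\bar z)=\mathbb S(\bar z)\quad\text{for every }v\in\partial\theta(\bar z).
$$
*At these points, ND and SOQC are both equivalent to $S(\bar z)\cap\ker A^*=\{0\}$, and this condition yields all the conclusions of Theorem 5.1.*

*Proof.* Let $v\in\operatorname{ri}\partial\theta(z)$ and $\eta\in S(z)$. Then $v\pm\varepsilon\eta\in\partial\theta(z)$ for some $\varepsilon>0$. Monotonicity of $\partial\theta$ gives
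$$
\varepsilon|\langle\eta,z'-z\rangle|\le\|v'-v\|\,\|z'-z\|\quad\text{for all }(z',v')\in G,
$$
so $(\eta,0)\in\widehat N((z,v);G)$. Passing to limits in $v$ and using Theorem 4.5, we get
$$
S(z)\subset\partial^2\theta(z,v)(0)\subset\mathbb S(z)\quad\text{for all }v\in\partial\theta(z).
$$
Hence a point with $\dim S(z)=j$ lies in a stratum of dimension at most $m-j$. Both inclusions are equalities unless that dimension is smaller than $m-j$. $\square$

## 6 Generic Calculus and Full Stability in Composite Optimization

We first observe that a typical shift of the inner mapping makes ND hold everywhere.

**Proposition 6.1 (generic nondegeneracy).** *Let $\Phi\colon\mathbb R^n\to\mathbb R^m$ be $\mathcal C^2$. Assume that $\Phi$ is definable, or that $\Phi$ and the strata of $\mathcal M$ are also of class $\mathcal C^n$. Then, for almost every $b\in\mathbb R^m$, the mapping $\Phi+b$ is transversal to $\mathcal M$ at every $x$. If $\Phi$ is definable, the exceptional shifts form a definable set of dimension less than $m$.*

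*Proof.* The mapping $\Phi+b$ is transversal to a stratum $M$ exactly when $b$ is a regular value of $(x,z)\mapsto z-\Phi(x)$ on $\mathbb R^n\times M$. Only strata with $\dim M<m$ matter. Apply the definable or the classical Sard theorem. The latter is available because $n>n+\dim M-m$. $\square$

This gives calculus rules with no qualification condition in their statements.

**Corollary 6.2 (generic exactness of sum and partial rules).** *Let $\theta_1,\theta_2$ on $\mathbb R^n$ and $\varphi$ on $\mathbb R^n\times\mathbb R^d$ satisfy the standing assumptions.*

**(i)** *For all $b$ outside a definable set of dimension less than $n$, the function $\psi_b:=\theta_1+\theta_2(\cdot+b)$ has the following property. For every $(x,q)\in\operatorname{gph}\partial\psi_b$, there is a unique decomposition $q=v_1+v_2$ with $v_1\in\partial\theta_1(x)$ and $v_2\in\partial\theta_2(x+b)$, and*
$$
\partial^2\psi_b(x,q)(u)=\partial^2\theta_1(x,v_1)(u)+\partial^2\theta_2(x+b,v_2)(u)\quad\text{for all }u.
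$$

**(ii)** *For all $w$ outside a definable set of dimension less than $d$, the following holds. For every $x$ and $q\in\partial_x\varphi(x,w)$, there is a unique $\lambda$ with $(q,\lambda)\in\partial\varphi(x,w)$, and*
$$
(D^*\partial_x\varphi)(x,w,q)(u)=\partial^2\varphi\big((x,w),(q,\lambda)\big)(u,0)\quad\text{for all }u.
$$
*Moreover, $\partial^2\varphi(\cdot,w)(x,q)(u)$ is the projection of this set to $\mathbb R^n$.*

*Proof.* For (i), take $\theta(z_1,z_2):=\theta_1(z_1)+\theta_2(z_2)$ and $\Phi(x):=(x,x)$. The exceptional set in Proposition 6.1 is invariant under diagonal translations, so its slice $b_1=0$ has dimension less than $n$. Up to a permutation of coordinates, $\operatorname{gph}\partial\theta$ is the product of the two subdifferential graphs [16, Proposition 10.5], and its normal cones are the corresponding products. Now apply Theorem 5.1.

For (ii), apply Proposition 6.1 to $\theta=\varphi$ and $x\mapsto(x,0)$. The exceptional set is invariant under $\mathbb R^n\times\{0\}$. Then use Theorem 5.1 with $\Phi$ the identity, once with $w$ as a parameter and once with $w$ fixed. $\square$

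Now consider the composite problem
$$
\mathcal P(w,a):\qquad\text{minimize }\ \varphi(x,w)-\langle a,x\rangle\ \text{ over }x,\qquad\varphi:=\varphi_0+\theta\circ\Phi,
$$
where $\varphi_0$ and $\Phi$ are $\mathcal C^2$. Following [3], we call $\bar x$ a *fully stable* local minimizer of $\mathcal P(\bar w,\bar a)$ if there is $\gamma>0$ with the following property. For $(w,a)$ near $(\bar w,\bar a)$, the problem restricted to $\|x-\bar x\|\le\gamma$ has a unique solution, equal to $\bar x$ at $(\bar w,\bar a)$, and both this solution and the optimal value are Lipschitz in $(w,a)$. *Tilt stability* is the same property with $w=\bar w$ fixed. Put $L(x,w,v):=\varphi_0(x,w)+\langle v,\Phi(x,w)\rangle$.

**Theorem 6.3 (quadratic growth and full stability without reducibility).** *Let ND hold at $(\bar x,\bar w)$, let $\bar a\in\partial_x\varphi(\bar x,\bar w)$, and let $\bar v\in\partial\theta(\bar z)$ be the unique vector with $\nabla_xL(\bar x,\bar w,\bar v)=\bar a$. Write $Q:=\nabla_{xx}^2L(\bar x,\bar w,\bar v)$.*

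**(i)** *The point $\bar x$ is a local minimizer of $\mathcal P(\bar w,\bar a)$ with quadratic growth if and only if*
$$
\langle u,Qu\rangle+\mathrm d^2\theta(\bar z,\bar v)(Au)>0\quad\text{for all }u\ne0.
$$

**(ii)** *Let $\theta$ be convex. Then tilt stability of $\bar x$, full stability of $\bar x$, and the condition*
$$
\langle u,Qu\rangle+\langle\zeta,Au\rangle>0\quad\text{whenever }u\ne0\text{ and }\zeta\in\partial^2\theta(\bar z,\bar v)(Au)\tag{6.1}
$$
*are equivalent. When they hold, the system $a=\nabla_xL(x,w,v)$, $v\in\partial\theta(\Phi(x,w))$ has a locally unique solution $(x,v)$, which is Lipschitz in $(w,a)$ near $(\bar w,\bar a)$.*

*Proof.* By [16, Theorem 13.24], a stationary point is a local minimizer with quadratic growth exactly when the second subderivative there is positive on nonzero vectors. Thus (i) follows from (5.3).

For (ii), convexity gives $N(\bar z;\operatorname{dom}\theta)\times\{0\}\subset N((\bar z,\theta(\bar z));\operatorname{epi}\theta)$. By Theorem 3.5(i) and (M1), it follows that $N(\bar z;\operatorname{dom}\theta)\subset\mathbb S(\bar z)$. Hence $N(\bar z;\operatorname{dom}\theta)\cap\ker A^*=\{0\}$. Under this qualification condition, [3, Proposition 2.2 and Theorem 2.3] state that full stability is equivalent to the two implications
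$$
\begin{aligned}
(x^*,w^*)\in(D^*\partial_x\varphi)(\bar x,\bar w,\bar a)(u),\ \ u\ne0\quad&\Longrightarrow\quad\langle x^*,u\rangle>0,\\
(0,w^*)\in(D^*\partial_x\varphi)(\bar x,\bar w,\bar a)(0)\quad&\Longrightarrow\quad w^*=0.
\end{aligned}
$$
They also state that, in this case, the perturbed minimizer is the only stationary point near $\bar x$.

Adding $\varphi_0$ transforms $\operatorname{gph}\partial_x\psi$ by a $\mathcal C^1$ diffeomorphism. So (5.1) holds for $\varphi$, with $H$ replaced by the Jacobian of $\nabla_xL(\cdot,\cdot,\bar v)$. The first implication is therefore exactly (6.1). The second one is automatic, because $\partial^2\theta(\bar z,\bar v)(0)\subset\mathbb S(\bar z)$ meets $\ker A^*$ only at the origin. The same argument with $d=0$ shows that (6.1) characterizes tilt stability. The last assertion follows from the uniqueness of stationary points and Theorem 5.1(i). $\square$

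For CPWL functions, (6.1) is the composite strong second-order sufficient condition of [8, Section 4]. Theorem 6.3 extends that characterization to all definable convex outer functions. The sufficiency of (6.1) needs only an upper estimate of the kind proved in [5], whereas its necessity for tilt stability uses exactness.

The exceptional set in Proposition 6.1 does not depend on $\varphi_0$. Thus, for almost every shift of $\Phi$, Theorem 6.3 applies simultaneously to all $\mathcal C^2$ objectives and all their stationary points.

## 7 Examples on the Role of the Assumptions

The first example shows that Theorem 5.1 does not follow from reducibility, even for generic data. It is built on Whitney's four surfaces [23].

**Example 7.1 (a nonreducible convex function).** For $z=(z_1,z_2,t)$ in the box $[-1,1]^2\times[2,3]$, put
$$
\theta(z):=(z_1)_+^2+(z_2)_+^2+(z_1-z_2)_+^2+(z_1-tz_2)_+^2+C\|z\|^2,
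$$
and let $\theta=\infty$ elsewhere. The first four terms have Lipschitz gradients on the box, so $\theta$ is semialgebraic and convex for large $C$. In the interior of the box, $\theta$ fails to be locally $\mathcal C^2$ exactly on the union $X$ of the four surfaces $z_1z_2(z_1-z_2)(z_1-tz_2)=0$.

Suppose that, near an interior point of the $t$-axis, $\theta$ differs by a $\mathcal C^2$ function from $\vartheta\circ h$, where $h$ is a $\mathcal C^2$ submersion to a space of dimension at most two. Translation along the fibers of $h$, in suitable coordinates, is a local $\mathcal C^2$ flow without fixed points that preserves $X$. It preserves the axis, which is the singular set of $X$, and each of the four surfaces. Hence it preserves the cross-ratio of their tangent planes along the axis. This is impossible, since the cross-ratio is an injective function of $t$.

Thus nondegeneracy in the sense of [6] never holds on the axis when $n=2$. On the other hand, every mapping $\mathcal C^1$-close to $\Phi(x)=(x_1,x_2,5/2)$ meets the axis. If such a mapping is $\mathcal C^2$, then Theorem 5.1 applies to almost all of its shifts.

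**Example 7.2 (SOQC cannot replace ND).** Let $\theta(z):=\frac12(z_1)_+^2+\frac12(z_2)_+^2$ and $\Phi(x):=(x,-x)$. SOQC holds because $\nabla\theta$ is Lipschitz. We have $\psi(x)=x^2/2$, so $\partial^2\psi(0,0)(1)=\{1\}$. However, $\theta$ vanishes on the negative quadrant, so the right-hand side of (1.1) contains $0$. The minimizer $0$ is tilt stable. It is not fully stable under $\Phi(x,w)=(x-w,-x-w)$, whose set of minimizers is $[-w,w]$ for $w>0$.

**Example 7.3 (definability cannot be dropped).** Let $\chi$ be smooth and supported in the unit disk of $\mathbb R^2$, with $\|\nabla^2\chi\|\le1$ and $\alpha:=\partial_1^2\chi(0)>0$. Take a dense sequence $(t_j)$ in $\mathbb R$, and put $c_j:=(2^{-j},t_j)$, $r_j:=2^{-j-2}$ and
$$
\theta(z):=\|z\|^2+\sum_jr_j^2\,\chi\big((z-c_j)/r_j\big).
$$
The supports of the summands are disjoint, so $\theta$ is convex with a Lipschitz gradient. Since $\sum_jr_j<\infty$, almost every line $\Phi(x)=(x,b)$ meets only finitely many of these supports. For such $b$, we have $\psi(x)=x^2+b^2$ near $0$, and so $\partial^2\psi(0,0)(1)=\{2\}$. The points $c_j$ accumulate at $(0,b)$, so the right-hand side of (1.1) contains $2+\alpha$. Exactness therefore fails for almost every shift.

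**Example 7.4 (closedness cannot be dropped).** Let $\theta(z):=0$ for $z_1\le0$ and $\theta(z):=1+z_2^2$ for $z_1>0$. This function is semialgebraic and lower semicontinuous, but it violates (2.2). For $\Phi(x)=(x,b)$ with $b\ne0$, we have
$$
\operatorname{gph}\partial\psi=(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R_+),
$$
and hence $\partial^2\psi(0,0)(1)=\{0\}$. Near $((0,b),0)$, the set $G$ coincides with the graph of the normal cone mapping of $\{z_1\le0\}$. The right-hand side of (1.1) is therefore $\mathbb R_+$.

## 8 Conclusions

For tame outer functions, exactness of the second-order chain rule follows from transversality to a finite stratification. The linear reducibility found in [8] for piecewise linear functions survives in this generality at the level of generalized Hessians, where it comes from the symplectic structure of the subdifferential graph. This yields a generic exact calculus and a characterization of full stability for nondegenerate problems with any definable convex outer function. It remains to describe coarse adapted stratifications explicitly for important classes, such as copositive and hyperbolicity cones.
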